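# Sharp Limits of Deconditional Downscaling with Low-Dimensional Mediators and Periodic Matérn Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Deconditional downscaling recovers a high-resolution field from noisy conditional means given a mediating variable. The mediator usually has fewer dimensions than the covariates, and the theory requires its conditional mean operator to be Hilbert–Schmidt. We determine the best accuracy compatible with these two constraints. The covariates and the mediator are uniform on tori of dimensions $D>d$, the field has a periodic Matérn prior of smoothness $\nu$, and the mediator kernel has Sobolev order $t>d/2$. Put $s=tD/d$. Over all mediators in a Hilbert–Schmidt ball, the smallest integrated Bayes risk from $M$ aggregate observations has order $M^{-2\nu/(2\max(\nu,s)+D)}$ when $s\ne\nu$. When $s=\nu$, the sample size must be divided by exactly $(\log M)^{D(2\nu-1)/(2\nu+D)}$, a loss caused by the positivity of conditional distributions. The lower bounds hold for every estimator and any amount of covariate data. For $s<\nu$ the missing dimensions cost nothing in the rate: we construct a mediator, which may be scalar, whose conditional expectation preserves smoothness and is arbitrarily close to an isometry of $L^2$.

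## 1 Introduction

Environmental fields are often measured more coarsely than the covariates that explain them. Gaussian process (GP) methods refine such measurements by treating them as averages of a latent field [1]. Chau, Bouabid and Sejdinovic [2], building on Hsu and Ramos [3], removed the need to pair each measurement with a bag of covariates. In their model the covariates $X$ and the response are linked only through a mediator $Y$, and one observes $\tilde z=\mathbb E_X[f(X)\mid Y=\tilde y]+\varepsilon$. A GP prior on $f$ then yields the *deconditional posterior*.

The convergence theorem of [2] concerns an operator reconstruction loss. Among its assumptions, the conditional mean operator (CMO) is Hilbert–Schmidt and the reproducing kernel Hilbert space (RKHS) of the mediator is finite dimensional. Under both, only finitely many functionals of $f$ are observed, so the field itself cannot be recovered. Removing finite dimensionality is proposed there as future work. We ask how well the field can be recovered once this is done.

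There are two reasons to expect a substantial loss relative to direct observation of $f$. First, the mediator has too few dimensions: $(\dim Y,\dim X)$ is $(1,3)$ and $(3,5)$ in the two experiments of [2]. Deconditioning is the inverse problem of instrumental variable regression, where one normally asks for at least as many instruments as regressors [4]. Second, the Hilbert–Schmidt assumption forces the conditional mean embedding to vary smoothly with $Y$, and smooth integral kernels have rapidly decaying singular values [5, 6].

Earlier rates do not settle the question. Minimax rates for instrumental regression [7, 8], rates for its kernel versions [9, 10, 11] and GP contraction rates [12, 13] all take the degree of ill-posedness as a hypothesis. Conditions for the existence of conditional mean embedding operators are studied in [14]. The closest work is that of Kim et al. [15], who relate the smoothness of a conditional expectation to its ill-posedness and obtain optimal rates under a hypothesis of maximal smoothness. Their example of a perfect instrument has equal dimensions. To our knowledge, it was not known whether a conditional distribution with $\dim Y<\dim X$ can reach the limit set by singular values. We show that it can, except on one critical line, and we find the exact loss on that line.

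Our contributions, for uniform marginals on tori and periodic Matérn kernels, are the following.

- For any $d<D$ we construct a $d$-dimensional mediator for which deconditioning is well posed in $L^2$, with condition number arbitrarily close to one, and whose CMO is Hilbert–Schmidt whenever $t/d<\nu/D$ (Theorem 3.4). In contrast, mediators that act through a Lipschitz mechanism lose a power of $M$ (Proposition 3.1).
- We determine, up to constants, the smallest risk of the deconditional posterior over a Hilbert–Schmidt ball, for all $\nu>0$ and $t>d/2$ (Theorem 4.1).
- On the line $t/d=\nu/D$ we prove a sharp anti-concentration inequality for conditional distributions (Theorem 4.2). It gives a logarithmic loss that no argument valid for general linear operators can detect.

## 2 Background Materials

### 2.1 Notations

Let $1\le d<D$, $\mathcal X=\mathbb T^D$ and $\mathcal Y=\mathbb T^d$, where $\mathbb T=\mathbb R/\mathbb Z$. Write $|\cdot|$ for Euclidean distance and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. For $\nu>0$ and $t>d/2$, the periodic Matérn kernels are
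$$k(x,x')=\sum_{\xi\in\mathbb Z^D}\langle\xi\rangle^{-2\nu-D}e^{2\pi i\xi\cdot(x-x')},\qquad \ell(y,y')=\sum_{m\in\mathbb Z^d}\langle m\rangle^{-2t}e^{2\pi im\cdot(y-y')}.$$
Their RKHSs are the Sobolev spaces $\mathcal H_k=H^{\nu+D/2}$ and $\mathcal H_\ell=H^t$. We set
$$\theta=\frac Dd,\qquad s=t\theta,\qquad \beta=\frac{D(2\nu-1)}{2\nu+D}.$$
Note that $\theta>1$ and $s>D/2\ge1$.

A *mediator* is a law $\mathbb P_{XY}$ with uniform marginals. Its conditional distributions are $\mu_y=\mathbb P_{X|Y=y}$, and $\mathsf EF(y)=\int F\,d\mu_y$ defines a contraction from $L^2(\mathcal X)$ to $L^2(\mathcal Y)$. We identify a signed measure $\alpha$ with its density, if it has one, and with its mean embedding in $\mathcal H_k$. The norm of the embedding is
$$\|\alpha\|_*^2=\sum_\xi\langle\xi\rangle^{-2\nu-D}|\hat\alpha(\xi)|^2 .$$
For a measure-valued function $G$ on $\mathcal Y$, put $\|G\|_t^2=\sum_m\langle m\rangle^{2t}\|\hat G(m)\|_*^2$.

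Fix a smooth, radial, nonincreasing $\chi:\mathbb R^D\to[0,1]$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\asymp$ depend only on $d,D,\nu,t$ and on the parameters $\sigma,R$ below. All proofs are in the appendix.

### 2.2 Conditional Mean Operator and Deconditional Posterior

**Admissible mediators.** The CMO $C_{X|Y}$ is the adjoint of $\mathsf E:\mathcal H_k\to\mathcal H_\ell$. For any orthonormal basis $(F_j)$ of $\mathcal H_k$,
$$\|C_{X|Y}\|_{\rm HS}^2=\sum_j\|\mathsf EF_j\|_\ell^2=\|\mu\|_t^2=1+\|\mu-1\|_t^2 .$$
For $R>1$, let $\mathcal P_R$ be the set of mediators with $\|C_{X|Y}\|_{\rm HS}\le R$. The first-stage range assumption of [2, 9] with exponent $c'$ amounts to replacing $t$ by $c't$, so it is covered as well. We assume nothing about the deconditional mean operator.

**Risk.** Let $f\sim\mathcal{GP}(0,k)$. We observe $\mathcal D_2=\{(\tilde y_j,\tilde z_j)\}_{j=1}^M$ with $\tilde z_j=\mathsf Ef(\tilde y_j)+\varepsilon_j$. The $\tilde y_j$ are uniform, $\varepsilon_j\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and these variables and $f$ are independent. The deconditional posterior [2, Proposition 3.3] is a GP with mean $m_{\rm d}$ and covariance
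$$k_{\rm d}(x,x')=\langle k_x,\Sigma k_{x'}\rangle_k,\qquad \Sigma=\Big(I+\sigma^{-2}\sum_j\mu_{\tilde y_j}\otimes\mu_{\tilde y_j}\Big)^{-1},$$
where $k_x=k(x,\cdot)$. We study
$$V_M=\mathbb E\int k_{\rm d}(x,x)\,dx=\mathbb E\|m_{\rm d}-f\|_2^2 .$$
This is the Bayes risk when $\mathbb P_{XY}$ is known. It is therefore a lower bound on the prior-averaged risk of every estimator that uses $\mathcal D_2$ and an independent covariate dataset $\mathcal D_1$, whatever the number and the sizes of the bags in $\mathcal D_1$.

The following bounds are variants of standard learning curve estimates [16, 17]. Put $\bar\sigma^2=\sigma^2+k(0,0)$.

**Lemma 2.1 (Risk bounds).**

(a) *Let $(\psi_\lambda)$ be an orthonormal basis of $L^2(\mathcal X)$ and $a_\lambda\ge0$. If $\|\mathsf EF\|_2^2\ge\sum_\lambda a_\lambda\langle F,\psi_\lambda\rangle_2^2$ for all $F\in\mathcal H_k$, then*
$$V_M\le\sum_\lambda\min\Big\{\|\psi_\lambda\|_*^2,\ \frac{\bar\sigma^2}{Ma_\lambda}\Big\}.$$

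(b) *Let $F_1,\dots,F_J$ be orthonormal in $\mathcal H_k$, with frequencies $|\xi|\le K$, and let $\tau=J^{-1}\sum_j\|\mathsf EF_j\|_2^2$. Then*
$$V_M\ge\frac{J\langle K\rangle^{-2\nu-D}}{1+M\tau/\sigma^2}.$$

If $\mathsf E$ has finite rank, (b) shows that $V_M$ does not tend to zero. For direct observations $f(x_j)+\varepsilon_j$, the same bounds give the benchmark rate $M^{-2\nu/(2\nu+D)}$.

## 3 Deconditioning with space-filling mediators

### 3.1 Collisions and Lipschitz Mediators

Let $X,X'$ be two points of the same bag, that is, conditionally independent with law $\mu_Y$. For $0<r\le1/8$, define the *collision probability*
$$A(r)=\mathbb E\,\chi\big((X-X')/r\big).$$
Fine detail survives aggregation only if collisions are frequent. Precisely, for every mediator and all large $K$,
$$V_M\ge\frac{c\,K^{-2\nu}}{1+MK^{-2\nu-D}A(1/K)}.\tag{1}$$
This confirms the usual intuition about dimensions when the mediator moves the covariates at bounded speed.

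**Proposition 3.1 (Lipschitz mediators).** *Suppose a mediator satisfies $X=\Phi(Y,U)$, where $U$ is independent of $Y$ and $\Phi(\cdot,u)$ is Lipschitz uniformly in $u$. Then $V_M\ge cM^{-2\nu/(2\nu+2D-d)}$ for large $M$, where $c$ also depends on the Lipschitz constant.*

### 3.2 Screened Space-Filling Maps

Smoothness of the mean embedding is far less restrictive. Our starting point is a space-filling map with the best Hölder exponent. Such maps go back to Peano for $d=1$. For $d>1$ they were obtained from Stong's lattice bijections [18] by Badger and Palmer [19] and by Shchepin [20]. We reprove the statement with Stong's cross because we also need preservation of measure.

**Lemma 3.2.** *There is a measure-preserving map $\gamma:\mathbb T^d\to\mathbb T^D$ that is Hölder continuous with exponent $1/\theta$.*

Taking $X=\gamma(Y)$ makes $\mathsf E$ an isometry, but guarantees only Hölder regularity of $\mathsf EF$, however smooth $F$ is. We therefore split $\delta_{\gamma(y)}$ into frequency bands and smooth each band in $y$ at its own scale. The result is regular in $y$, but it is a signed measure. Convolving it with a suitable geometric series restores positivity and keeps most of the atom. The atom is then surrounded by a cloud of small mass that screens its irregular motion from smooth test functions.

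Let $P_K$ be the projection onto the frequencies $|\xi|\le K$.

**Proposition 3.3 (Screening).** *There is $c_0=c_0(D)\in(0,1]$ with the following property. Let $0<\eta\le1/2$, and let $\eta_0,\eta_1,\ldots>0$ satisfy $\sum_l\eta_l\le c_0\eta$. Then there is a mediator with $\mu_y\ge(1-\eta)\delta_{\gamma(y)}$ for all $y$, such that for all $\nu>0$, $t>d/2$ and integers $L\ge0$,*
$$\|P_{2^L}\mu\|_t^2\le C\sum_{l=0}^L4^{l(s-\nu)}\eta_l^{2-2s}.\tag{2}$$

**Theorem 3.4 (Well-posed deconditioning).** *For all $1\le d<D$ and $0<\eta<1/2$, there is a mediator such that*
$$(1-2\eta)\|F\|_2\le\|\mathsf EF\|_2\le\|F\|_2\qquad\text{for all }F\in L^2(\mathbb T^D),$$
*and whose CMO is Hilbert–Schmidt for every pair $(\nu,t)$ with $1/2<t/d<\nu/D$.*

In particular, conditioning on a single real variable can map $C^\infty(\mathbb T^D)$ into $C^\infty(\mathbb T)$ while changing every $L^2$ norm by less than one percent.

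## 4 Optimal convergence rates

We now optimise over all admissible mediators.

**Theorem 4.1 (Best possible rate).** *Let $1\le d<D$, $\nu>0$, $t>d/2$ and $R>1$. For all large $M$,*
$$\inf_{\mathbb P_{XY}\in\mathcal P_R}V_M\ \asymp\ \begin{cases}M^{-\frac{2\nu}{2\nu+D}}&\text{if }s<\nu,\\[1mm] \big(M/(\log M)^{\beta}\big)^{-\frac{2\nu}{2\nu+D}}&\text{if }s=\nu,\\[1mm] M^{-\frac{2\nu}{2s+D}}&\text{if }s>\nu.\end{cases}$$
*When $s<\nu$, one mediator attains the rate for all $M$. In the other cases our mediator depends on $M$.*

The range of $(\nu,t)$ in Theorem 3.4 therefore cannot be enlarged. As an example, take $D=3$ and $d=t=1$. For $\nu=7/2$ the best rate is the direct rate $M^{-7/10}$, while Lipschitz mediators cannot beat $M^{-7/12}$. For $\nu=3$ the best rate is $M^{-2/3}(\log M)^{10/9}$.

**Lower bounds.** For $s\ne\nu$ these follow from classical dimension counting, and the new point is that probability kernels attain them. For $s=\nu$, signed kernels with the same Hilbert–Schmidt bound reach the direct rate (Remark A.1). The proof must therefore use positivity, which enters through the next result.

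**Theorem 4.2 (Collision bound).** *If $d<D$ and $s=\nu$, every mediator in $\mathcal P_R$ satisfies $A(r)\le C(\log1/r)^{-\beta}$ for $0<r\le1/8$.*

The idea is that a cluster of conditional mass must keep moving, because $X$ is uniform. Hiding this motion requires some mass at every distance from the cluster, and the available mass has to be shared among $\log(1/r)$ scales.

**Upper bounds.** For $s\ge\nu$ we use a screened map as a positive carrier and write the wavelet coefficients of $f$ on it with a Hadamard code. For $s=\nu$ the carrier has about $(\log M)^\beta$ clusters of equal mass. By (1), the resulting risk bound shows that the exponent in Theorem 4.2 is sharp.

**Estimated embeddings.** The upper bounds extend to the empirical posterior mean of [2] once the first stage is accurate enough.

**Proposition 4.3.** *Let $\hat m_{\rm d}$ be the posterior mean computed from estimates $\mu_y^{\rm est}\in\mathcal H_k$ that depend only on $\mathcal D_1$. Let $\Delta$ be the expectation of their squared $\mathcal H_k$ error, integrated over $y$. Then $\mathbb E\|\hat m_{\rm d}-f\|_2^2\le V_M+CM^2\Delta$.*

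Thus $\Delta=O(M^{-3})$ suffices to keep the rates of Theorem 4.1. We have not optimised this requirement.

## 5 Discussion

For periodic Matérn kernels and uniform marginals, Theorem 4.1 gives the exact limit of field recovery under a Hilbert–Schmidt assumption on the CMO. No estimator and no amount of covariate data can pass it, and some mediator reaches it. The comparison that matters is between the smoothness per dimension of the two kernels, $t/d$ and $\nu/D$.

These are best-case results, and Proposition 3.1 shows that Lipschitz mechanisms fall well short of the direct rate. They also show that an analysis cannot deduce ill-posedness from a dimension deficit and a smooth conditional mean embedding alone. Gaussian kernels, domains with boundary and the optimal rate among Lipschitz mediators remain open.

## References

1. H. C. L. Law, D. Sejdinovic, E. Cameron, T. Lucas, S. Flaxman, K. Battle, K. Fukumizu. Variational learning on aggregate outputs with Gaussian processes. NeurIPS, 2018.
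2. S. L. Chau, S. Bouabid, D. Sejdinovic. Deconditional downscaling with Gaussian processes. arXiv:2105.12909, 2021.
3. K. Hsu, F. Ramos. Bayesian deconditional kernel mean embeddings. ICML, 2019.
4. W. Newey, J. Powell. Instrumental variable estimation of nonparametric models. Econometrica, 2003.
5. M. Birman, M. Solomyak. Estimates of singular numbers of integral operators. Russian Math. Surveys, 1977.
6. E. Graham, A. Rotnitzky. On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350, 2026.
7. P. Hall, J. Horowitz. Nonparametric methods for inference in the presence of instrumental variables. Ann. Statist., 2005.
8. X. Chen, M. Reiss. On rate optimality for ill-posed inverse problems in econometrics. Econometric Theory, 2011.
9. R. Singh, M. Sahani, A. Gretton. Kernel instrumental variable regression. NeurIPS, 2019.
10. D. Meunier, Z. Li, T. Christensen, A. Gretton. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.
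11. G. Baquet, G. Van Bever. Nonparametric instrumental kernel regression: the well- and misspecified setting under general link conditions. arXiv:2611.21391, 2026.
12. B. Knapik, A. van der Vaart, H. van Zanten. Bayesian inverse problems with Gaussian priors. Ann. Statist., 2011.
13. Z. Wang, Y. Zhou, T. Ren, J. Zhu. Quasi-Bayesian dual instrumental variable regression. arXiv:2106.08750, 2021.
14. I. Klebanov, I. Schuster, T. J. Sullivan. A rigorous theory of conditional mean embeddings. arXiv:1912.00671, 2019.
15. J. Kim, D. Meunier, A. Gretton, T. Suzuki, Z. Li. Optimality and adaptivity of deep neural features for instrumental variable regression. arXiv:2501.04898, 2025.
16. M. Opper, F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. NIPS, 1998.
17. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Math., 2022.
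18. R. Stong. Mapping $\mathbb Z^r$ into $\mathbb Z^s$ with maximal contraction. Discrete Comput. Geom., 1998.
19. M. Badger, K. Palmer. Space-filling surfaces: sharp Hölder continuous parameterizations from squares to cubes. arXiv:2608.21246, 2026.
20. E. V. Shchepin. On surfaces, that fill the space. arXiv:2610.36766, 2026.
21. H. Triebel. *Function Spaces and Wavelets on Domains*. EMS, 2008.
22. R. DeVore, G. Lorentz. *Constructive Approximation*. Springer, 1993.

## A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 2.1.** Let $T=\int\mu_y\otimes\mu_y\,dy$, so that $\langle F,TF\rangle_k=\|\mathsf EF\|_2^2$. We claim that
$$(I+MT/\sigma^2)^{-1}\preceq\mathbb E\Sigma\preceq(I+MT/\bar\sigma^2)^{-1}.\tag{3}$$
The left inequality follows by taking expectations in $\langle u,\Sigma u\rangle_k=\sup_F\{2\langle u,F\rangle_k-\langle F,\Sigma^{-1}F\rangle_k\}$.

For the right inequality, use
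$$\langle u,\Sigma u\rangle_k=\min_{b\in\mathbb R^M}\Big\{\Big\|u-\sum_jb_j\mu_{\tilde y_j}\Big\|_k^2+\sigma^2|b|^2\Big\}$$
and take $b_j=\mathsf EF(\tilde y_j)$. Since $\|\mu_y\|_*^2\le k(0,0)$, the expectation is at most $\|u-MTF\|_k^2+M\bar\sigma^2\langle F,TF\rangle_k$. The choice $F=(MT+\bar\sigma^2I)^{-1}u$ proves (3).

Now $V_M=\operatorname{tr}(C_{XX}\mathbb E\Sigma)$, where $C_{XX}=\int k_x\otimes k_x\,dx$. For (a), write $C_{XX}=\sum_\lambda u_\lambda\otimes u_\lambda$, where $u_\lambda$ is the embedding of $\psi_\lambda$. By (3),
$$\langle u_\lambda,\mathbb E\Sigma\,u_\lambda\rangle_k\le\sup_{F\neq0}\frac{\langle F,\psi_\lambda\rangle_2^2}{\|F\|_k^2+M\|\mathsf EF\|_2^2/\bar\sigma^2},$$
which is at most the stated minimum.

For (b), we have $C_{XX}\succeq\langle K\rangle^{-2\nu-D}\sum_jF_j\otimes F_j$. By (3) and Jensen's inequality, $\langle F_j,\mathbb E\Sigma F_j\rangle_k\ge(1+M\|\mathsf EF_j\|_2^2/\sigma^2)^{-1}$. Sum over $j$ and apply Jensen's inequality again. ∎

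### A.2 Proofs of Section 3

**Proof of (1).** Let $b$ be the uniform density on the ball of radius $r/8$ about $0$. Then $\hat b(\xi)\ge\cos(\pi/4)$ for $|\xi|\le1/r$, and $b*b\le Cr^{-D}\chi(\cdot/r)$. Parseval's identity for $b*\mu_y$ gives
$$\sum_{|\xi|\le1/r}\int|\hat\mu_y(\xi)|^2\,dy\le Cr^{-D}A(r).\tag{4}$$
Apply Lemma 2.1(b) to the real Fourier basis of $\mathcal H_k$ on the shell $K/2<|\xi|\le K$. Here $J\asymp K^D$, and (4) gives $\tau\le CK^{-2\nu-D}A(1/K)$. ∎

**Proof of Proposition 3.1.** If $|y-y'|\le r$, then $\mu_y(B(x,2r))\le\mu_{y'}(B(x,Cr))$. Averaging over such $y'$ and using that $X$ is uniform gives $\mu_y(B(x,2r))\le Cr^{D-d}$. Hence $A(r)\le Cr^{D-d}$. Take $K=M^{1/(2\nu+2D-d)}$ in (1). ∎

**Proof of Lemma 3.2.** By composition it suffices to treat $D=d+1$. Let $b=2^d$. Divide the unit square into $b^2$ equal squares and keep the $2b$ squares on its two diagonals. Their indices are $(u,u)$ and $(u,b-1-u)$ for $0\le u<b$. Iterating gives $(2b)^n$ squares of generation $n$, each of side $b^{-n}$.

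Start with the closed path of eight steps that goes from the centre of the unit square to each corner and back. At each generation, replace every step $v\in\mathbb C$ by $b/2$ repetitions of
$$(v/b,\ iv/b,\ -iv/b,\ v/b).$$
The two orientations of a half-diagonal together produce all eight oriented half-diagonals of each of the $b/2$ smaller squares along it. By induction, the $n$th path uses each oriented half-diagonal of each square of generation $n$ exactly once.

Give all steps of a path equal duration. The descendants of a step stay in its square. The paths therefore converge uniformly to a map $(g_1,g_2):\mathbb T\to[0,1]^2$ with Hölder exponent $\log b/\log2b=d/(d+1)$. For uniform $y$, the square of generation $n$ is uniform. So $(g_1,g_2)(y)=\sum_{n\ge1}b^{-n}(u_n,v_n)$, with digits that are independent and uniform on the $2b$ retained indices. Define
$$\gamma(y)=\Big(g_1(y_1),\dots,g_1(y_d),\ \sum_{j=1}^d2^{j-1}g_2(y_j)\Big)\bmod1 .$$

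For uniform $y$, this equals $\sum_nb^{-n}\omega_n$, where the $\omega_n$ are independent copies of $\omega=(u^{(1)},\dots,u^{(d)},\sum_j2^{j-1}v^{(j)})$. Given $u^{(j)}$, the two possible values of $v^{(j)}$ have opposite parity. Two different choices of $(v^{(j)})_j$ thus give different sums modulo $2^d$, as one sees from the first index at which they differ. Hence $\omega$ is uniform modulo $b$.

Write any nonzero $\xi\in\mathbb Z^{d+1}$ as $b^{n-1}\xi'$ with $\xi'\in\mathbb Z^{d+1}\setminus b\mathbb Z^{d+1}$. Then $\mathbb Ee^{2\pi i\xi\cdot\gamma(Y)}$ contains the factor $\mathbb Ee^{2\pi i\xi'\cdot\omega_n/b}=0$. So $\gamma(Y)$ is uniform. ∎

**Proof of Proposition 3.3.** Define real trigonometric polynomials by $\hat\phi_0(\xi)=\chi(\xi)$ and $\hat\phi_l(\xi)=\chi(2^{-l}\xi)-\chi(2^{1-l}\xi)$ for $l\ge1$. Then $\sum_l\hat\phi_l=1$. At each $\xi$ at most two terms are nonzero, and only $l\le L$ contribute when $|\xi|\le2^L$. Put $G_l(y)=\phi_l(\cdot-\gamma(y))$.

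Let $J_l$ be convolution in $y$ with a fixed smooth probability density on the unit ball, rescaled to radius $h_l=c(\eta_l2^{-l})^\theta$. Choose $c\le1$, depending only on $\gamma$, so that $|y-y'|\le h_l$ implies $|\gamma(y)-\gamma(y')|\le\eta_l2^{-l}$.

*Dominate the effect of smoothing.* Set
$$\kappa_l(x)=\sup_{|u|\le\eta_l2^{-l}}|\phi_l(x+u)-\phi_l(x)|,\qquad\kappa=\sum_l\kappa_l .$$
Each $\phi_l$ is the periodisation of $2^{lD}\phi(2^l\cdot)$ for one of two Schwartz functions $\phi$. The mean value theorem gives $\|\kappa_l\|_1\le C_D\eta_l$. For small $c_0$ we therefore have $\eta':=\|\kappa\|_1\le\eta$.

The series $e_y=\sum_l(J_lG_l-G_l)(y)$ converges in $L^1(\mathcal X)$ and satisfies $|e_y|\le\kappa(\cdot-\gamma(y))$. Each of its terms integrates to zero over $x$, and also over $y$.

*Restore positivity.* With $\kappa^{*0}=\delta_0$, define
$$\rho=(1-\eta')\sum_{j\ge0}\kappa^{*j},\qquad\mu_y=\rho*(\delta_{\gamma(y)}+e_y).$$
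Then $\rho$ is a probability measure, and
$$\mu_y\ge\rho*(\delta_0-\kappa)*\delta_{\gamma(y)}=(1-\eta')\delta_{\gamma(y)}.$$
Each $\mu_y$ has mass one, and $\int\mu_y\,dy=\rho*1=1$. Thus $\mu$ defines a mediator.

*Bound the norm.* The Fourier coefficients of $\delta_{\gamma(y)}+e_y$ are those of $\sum_lJ_lG_l(y)$, and $|\hat\rho|\le1$. Therefore $\|P_{2^L}\mu\|_t^2\le2\sum_{l\le L}\|J_lG_l\|_t^2$. The Fourier support of $\phi_l$ gives
$$\|G_l(y)\|_*\le C2^{-l\nu},\qquad\|G_l(y)-G_l(y')\|_*\le C2^{l(1-\nu)}|y-y'|^{1/\theta}.$$
Parseval's identity, applied to increments of length $2^{-j-2}$ along each coordinate, yields
$$\sum_{2^j\le|m|<2^{j+1}}\|\hat G_l(m)\|_*^2\le C4^{l(1-\nu)}4^{-j/\theta}.$$
The multiplier of $J_l$ is at most $C(1+h_l|m|)^{-t}$, and $t>1/\theta$. Summing over $j$ gives
$$\|J_lG_l\|_t^2\le C4^{-l\nu}+C4^{l(1-\nu)}h_l^{2/\theta-2t}\le C4^{l(s-\nu)}\eta_l^{2-2s}.\qquad∎$$

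**Proof of Theorem 3.4.** Take $\eta_l=c_0\eta/(2(l+1)^2)$. If $s<\nu$, the right side of (2) is bounded in $L$, so $\|\mu\|_t<\infty$. We can write $\mu_y=(1-\eta)\delta_{\gamma(y)}+\eta\mu'_y$, where $\mu'$ is again a mediator. Composition with $\gamma$ is an isometry of $L^2$, and conditional expectation under $\mu'$ is a contraction. The triangle inequality gives the lower bound. ∎

### A.3 Proofs of Section 4

Theorem 4.2 is proved in Appendix B.

**Proof of Theorem 4.1, lower bounds.** For $s<\nu$, use (1) with $A\le1$ and $K=M^{1/(2\nu+D)}$. For $s=\nu$, use (1) and Theorem 4.2 with $K=(M/(\log M)^\beta)^{1/(2\nu+D)}$.

For $s>\nu$, consider the real trigonometric polynomials $F$ with frequencies $|\xi|\le K$ such that $\mathsf EF$ has no frequency $|m|\le cK^\theta$. For small $c$ and large $K$, they form a space of dimension $J\asymp K^D$. An orthonormal basis of this space in $\mathcal H_k$ satisfies
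$$\sum_j\|\mathsf EF_j\|_2^2\le CK^{-2s}\sum_j\|\mathsf EF_j\|_\ell^2\le CR^2K^{-2s}.$$
Apply Lemma 2.1(b) with $K=M^{1/(2s+D)}$. ∎

**Proof of Theorem 4.1, upper bounds.** *Diluting* a mediator by $w\in(0,1]$ means replacing $\mu$ by $(1-w)+w\mu$. This multiplies $\|\mu-1\|_t$ by $w$, and multiplies each $\|\mathsf EF\|_2$ by at least $w$.

If $s<\nu$, dilute the mediator of Theorem 3.4, with $\eta=1/4$, by a constant so that it lies in $\mathcal P_R$. Lemma 2.1(a) with the real Fourier basis gives
$$V_M\le\sum_\xi\min\{\langle\xi\rangle^{-2\nu-D},C/M\}\le CM^{-2\nu/(2\nu+D)}.$$

Now let $s\ge\nu$. We use periodised tensor Daubechies wavelets of sufficiently high order on both tori [21, Chapter 1]. On $\mathbb T^D$ they have the following properties, and similarly on $\mathbb T^d$.

- Together with the constant $1$, they form an orthonormal basis of $L^2$.
- Level $j\ge0$ consists of the translates of $2^D-1$ functions by the points $x_\lambda\in2^{-j}\mathbb Z^D/\mathbb Z^D$.
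- A wavelet $\psi_\lambda$ of level $j$ is bounded by $C2^{jD/2}$ and is supported within distance $C_02^{-j}$ of $x_\lambda$. We take $C_0\ge\sqrt D$.
- For $|u|\le\max(\nu+D/2,t)$, we have $\|\sum b_\lambda\psi_\lambda\|_{H^u}^2\asymp\sum4^{j(\lambda)u}|b_\lambda|^2$.

Fix integers $L\ge1$ and $p\ge0$. Put $q=2^p$, $n=q^D$ and $\epsilon_l=2^{(l-L)/2}$ for $0\le l\le L$.

*Build the carrier.* Apply Proposition 3.3 with $\eta=1/2$. For $l\le L$, take $\eta_l=c/L$ if $s=\nu$, and $\eta_l=c(1+L-l)^{-2}$ if $s>\nu$. For $l>L$, take $\eta_l=c2^{-l}$. Then $\|P_{2^L}\mu\|_t^2\le C\Lambda$, where
$$\Lambda=L^{2\nu-1}\ \text{ if }s=\nu,\qquad\Lambda=4^{L(s-\nu)}\ \text{ if }s>\nu .$$

Let $\zeta$ be a Schwartz probability density on $\mathbb R^D$ that is positive for $|x|\le C_0+1$ and has Fourier support in the unit ball. A dilated and normalised square of a band-limited function will do. Let $\zeta_l$ be the periodisation of $2^{lD}\zeta(2^l\cdot)$, and set $\bar\mu_y=(\sum_l\epsilon_l)^{-1}\sum_l\epsilon_l\,\zeta_l*\mu_y$. This is a mediator with $\|\bar\mu\|_t^2\le C\Lambda$. Since $\mu_y\ge\frac12\delta_{\gamma(y)}$, its density satisfies
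$$\bar\mu_y(x)\ge c\sum_{l=0}^L\epsilon_l2^{lD}\,\mathbf 1\{|x-\gamma(y)|\le(C_0+1)2^{-l}\}.\tag{5}$$

*Build the code.* Let layer $0$ consist of the wavelets on $\mathcal X$ of levels $0,\dots,p$. For $1\le l\le L$, let layer $l$ consist of those of level $p+l$. Within layer $l$, group the wavelets by the value of $z=qx_\lambda\in2^{-l}\mathbb Z^D/\mathbb Z^D$. Each group has at most $2^Dn$ members, and $|qx-z|\le C_02^{-l}$ on their supports. Also,
$$\sum_{\lambda\in\text{layer }l}|\psi_\lambda|\le C\sqrt n\,2^{lD/2}.$$

The map $\gamma$ is onto, being continuous and measure preserving. For each group we can therefore choose a ball $I_{l,z}\subset\mathcal Y$ of radius $c2^{-l\theta}<1/4$ on which $|\gamma(2y)-z|<2^{-l-1}$. Let $\iota=(1/2,0,\dots,0)$. For fixed $l$, the balls $I_{l,z}$ and $I_{l,z}+\iota$ are pairwise disjoint.

Put $j_l=\lceil(l+p)\theta\rceil+j_0$, which is strictly increasing in $l$. If $j_0$ is a large enough constant, each $I_{l,z}$ contains the disjoint supports of $2^Dn$ wavelets on $\mathcal Y$ of level $j_l$. Combine them using a normalised Hadamard matrix of order $2^Dn$. This gives orthonormal functions bounded by $C2^{j_ld/2}/\sqrt n\le C2^{lD/2}$. Assign a distinct one, $\tilde g_\lambda$, to each member of the group, and set
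$$g_\lambda=\big(\tilde g_\lambda-\tilde g_\lambda(\cdot+\iota)\big)/\sqrt2 .$$
Each $g_\lambda$ lies in the span of level $j_l$. The whole family $(g_\lambda)$ is thus orthonormal and has mean zero, and $\|g_\lambda\|_\ell\le C2^{(l+p)s}$ in layer $l$.

*Combine them.* Define
$$\tilde\mu_y(x)=\bar\mu_{2y}(qx)+\frac{c_1}{\sqrt n}\sum_{l=0}^L\epsilon_l\sum_{\lambda\in\text{layer }l}\psi_\lambda(x)g_\lambda(y).\tag{6}$$
The contribution of layer $l$ is at most $Cc_1\epsilon_l2^{lD}$ in absolute value. It vanishes unless $|qx-\gamma(2y)|\le(C_0+1)2^{-l}$. By (5), $\tilde\mu\ge0$ for a small constant $c_1$. Both marginals are uniform, so $\tilde\mu$ is a mediator.

The first term of (6) is invariant under $y\mapsto y+\iota$, while the second changes sign. Their contributions to $\mathsf EF$ are therefore orthogonal. The first has mean $\int F$, so for $\tilde\mu$ we obtain
$$\|\mathsf EF\|_2^2\ge\Big(\int F\Big)^2+\frac{c_1^2}n\sum_{l=0}^L2^{l-L}\sum_{\lambda\in\text{layer }l}\langle F,\psi_\lambda\rangle_2^2.\tag{7}$$
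The dilation in (6) moves the Fourier coefficient of $\bar\mu-1$ at $(\xi,m)$, where $\xi\ne0$, to $(q\xi,2m)$. Together with the wavelet norm equivalence, this gives
$$\|\tilde\mu-1\|_t^2\le Cq^{-2\nu-D}\Lambda+\frac Cn\Big(2^{-L}q^{2s}+\sum_{l=1}^L2^{l-L}4^{(l+p)(s-\nu)}\Big).\tag{8}$$

*Choose the parameters.* Dilute $\tilde\mu$ by $w$ and put $K=q2^L$. Layer $l$ has at most $Cn2^{lD}$ wavelets. The wavelets beyond layer $L$ satisfy $\sum\|\psi_\lambda\|_*^2\le CK^{-2\nu}$. Since $D\ge2$, Lemma 2.1(a) and (7) give
$$V_M\le\frac{Cn^2}{Mw^2}\sum_{l=0}^L2^{lD+L-l}+CK^{-2\nu}\le\frac{CnK^D}{Mw^2}+CK^{-2\nu}.$$

If $s>\nu$, take $q=1$ and $w=cK^{\nu-s}$. By (8), the diluted mediator lies in $\mathcal P_R$. Choosing $K\asymp M^{1/(2s+D)}$ gives the rate.

If $s=\nu$, choose $q$ with $q^{2\nu+D}\asymp L^{2\nu-1}$, so that $n\asymp L^\beta$. Then (8) is bounded, and a constant $w$ suffices. Choose $L$ so that $K\asymp(M/(\log M)^\beta)^{1/(2\nu+D)}$. Then $L\asymp\log M$ and $V_M\le CK^{-2\nu}$. ∎

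**Remark A.1.** Let $s=\nu$. In (6), take $q=1$ and replace the carrier by the constant $1$. The resulting signed kernel has bounded norm $\|\cdot\|_t$ and satisfies (7). After dilution by a constant, Lemma 2.1 applies with $k(0,0)$ replaced by $\ell(0,0)R^2$, which bounds $\sup_y\|\mu_y\|_*^2$. It gives the rate $M^{-2\nu/(2\nu+D)}$. The logarithm in Theorem 4.1 is thus due entirely to positivity.

**Proof of Proposition 4.3.** Let $S:\mathcal H_k\to\mathbb R^M$ be given by $SF=(\mathsf EF(\tilde y_j))_j$, and let $\hat S$ be its estimated version. Then $m_{\rm d}=S^*(SS^*+\sigma^2I)^{-1}\tilde{\mathbf z}$, and $\hat m_{\rm d}$ has the same form with $\hat S$.

The operator $S^*(SS^*+\sigma^2I)^{-1}$ is an off-diagonal block of the inverse of $\begin{pmatrix}0&S^*\\S&0\end{pmatrix}+i\sigma I$. The resolvent identity therefore gives
$$\|\hat m_{\rm d}-m_{\rm d}\|_2\le\|\hat m_{\rm d}-m_{\rm d}\|_k\le\sigma^{-2}\|\hat S-S\|\,|\tilde{\mathbf z}|.$$
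Now $\mathbb E[|\tilde{\mathbf z}|^2\mid\tilde{\mathbf y},\mathcal D_1]\le M\bar\sigma^2$ and $\mathbb E\|\hat S-S\|^2\le M\Delta$. Since $m_{\rm d}$ is the conditional mean of $f$, we have $\mathbb E\|\hat m_{\rm d}-f\|_2^2=V_M+\mathbb E\|\hat m_{\rm d}-m_{\rm d}\|_2^2$, and the claim follows. ∎

## B Details on the Collision Bound

This appendix proves Theorem 4.2. Throughout, $s=\nu$ and $\|\mu\|_t\le R$.

### B.1 Reduction and Definitions

Let $B\ge12\sqrt D$ be an integer, to be fixed in Step 4. For $l\ge1$, put $r_l=B^{-l}$ and $A_l=A(r_l)$. The sequence $A_l$ is nonincreasing. It suffices to prove the following for all $L$ above a constant:
$$\text{if }\ a:=A_{3L}\ge L^{-\beta}\ \text{ and }\ A_L\le3^\beta a,\quad\text{then }\ a\le CL^{-\beta}.\tag{9}$$
Indeed, (9) with $L=3^j$ shows that $b_j=3^{j\beta}A_{3^j}$ satisfies $b_{j+1}\le\max(b_j,C)$ for large $j$. So $(b_j)$ is bounded, and monotonicity of $A$ gives the theorem.

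Assume the hypotheses of (9). Let $\eta=B^{-n}$ for an integer $1\le n\le L$, to be chosen last. No constant below depends on $n$ or $L$. For $L\le l\le2L$, define
$$\delta_l=\eta r_l=r_{l+n},\qquad h_l=\big(2\cdot42^D\delta_l^D/a\big)^{1/d}.$$
Then $h_{l-1}=B^\theta h_l$, and $h_l\le1/4$ when $L$ is large.

The *collision measure* at scale $r$ is
$$\pi_y^r(dx)=\Big(\int\chi\big((x-x')/r\big)\,\mu_y(dx')\Big)\mu_y(dx).$$
It increases with $r$, and its mass averaged over $y$ is $A(r)$. We measure its motion with the norm
$$\mathsf N_r(\alpha)=\sup\Big\{\int\psi\,d\alpha:\ |\psi|\le1,\ \operatorname{Lip}\psi\le1/r\Big\}.$$
This norm is at most the mass of $|\alpha|$, and $\mathsf N_r\le(r'/r)\mathsf N_{r'}$ for $r\le r'$. Set
$$\Omega_l=\sup_{|v|_\infty\le h_l}\int\mathsf N_{r_l}\big(\pi^{r_l}_{y+v}-\pi^{r_l}_y\big)\,dy\ \le\ 2A_l .$$
We will bound $\sum_{l=L+1}^{2L}\Omega_l$ from both sides.

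Fix a smooth $\varphi\ge0$ supported in $[-1,1]^D$ whose integer translates sum to one. At a scale $r\in\{r_l\}$, for $z\in r\mathbb Z^D/\mathbb Z^D$, put $\varphi_z=\varphi((\cdot-z)/r)$ and $Q_z=z+[-3r,3r]^D$. Each point lies in at most $7^D$ of these cubes, and
$$\pi_y^r\le\mu_y(Q_z)\,\mu_y\quad\text{on the support of }\varphi_z.\tag{10}$$

### B.2 Proof of (9)

**Step 1: The collision measure must move.** Use the partition at scale $\delta=\delta_l$, and let $p_z(y)=\int\varphi_z\,d\pi_y^\delta$. By (10), $p_z(y)\le\mu_y(Q_z)^2$. Test against $c\sum_z\pm\varphi_z$ and use $|p-p'|\ge p+p'-2\sqrt{pp'}$. This gives
$$\mathsf N_\delta(\pi^\delta_{y+v}-\pi^\delta_y)\ge c\sum_z\big[p_z(y)+p_z(y+v)-2\mu_y(Q_z)\mu_{y+v}(Q_z)\big].$$

Since $X$ is uniform, the average of $\mu_{y+v}(Q_z)$ over $v\in[0,h_l]^d$ is at most $(6\delta)^D/h_l^d=a/(2\cdot7^D)$. The average of the right side over $y$ and $v$ is therefore at least $c(2A_{l+n}-a)\ge ca$.

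Replacing $\pi^\delta$ by $\pi^{r_l}$ changes the integral over $y$ by at most $2(A_l-A_{l+n})$. Since $\mathsf N_{r_l}\ge\eta\mathsf N_\delta$, we get
$$\Omega_l\ge\eta\big[ca-2(A_l-A_{l+n})\big].$$
The differences sum to at most $nA_L$, and $n\eta\le1$. Hence
$$\sum_{l=L+1}^{2L}\Omega_l\ge c\,\eta La-Ca.\tag{11}$$

**Step 2: Local masses and barycentres detect the motion.** Now let $L<l\le2L$ and use the partition at scale $r=r_l$. Define
$$p_z(y)=\int\varphi_z\,d\pi_y^r,\qquad b_z(y)=\int\varphi_z(x)\,\frac{x-z}r\,\pi_y^r(dx).$$
Let $U(y)=(p_z(y),b_z(y))_z$, a finite vector with $\ell^1$ norm $|\cdot|_1$. Testing against signed sums of these integrands gives
$$|U(y)-U(y')|_1\le C\,\mathsf N_r(\pi_y^r-\pi_{y'}^r).\tag{12}$$

For a converse, let $x_z=z+rb_z/p_z$ be the barycentre of $\varphi_z\pi_y^r$, with $x_z=z$ if $p_z=0$. Put
$$S(y)=r^{-1}\sum_z\int\varphi_z(x)\,|x-x_z|\,\pi_y^r(dx).$$
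Then $\mathsf N_r(\pi_y^r-\sum_zp_z\delta_{x_z})\le S(y)$. With primes marking values at $y'$,
$$p_z\frac{x_z-x_z'}r=(b_z-b_z')+(p_z'-p_z)\frac{x_z'-z}r .$$
Since $|x_z'-z|\le\sqrt D\,r$, it follows that
$$\mathsf N_r(\pi_y^r-\pi_{y'}^r)\le C|U(y)-U(y')|_1+S(y)+S(y').\tag{13}$$
The constants in (12) and (13) depend only on $D$ and $\varphi$.

For any $x'\in Q_z$, Jensen's inequality and (10) give
$$\int\varphi_z|x-x_z|\,d\pi_y^r\le2\int\varphi_z|x-x'|\,d\pi_y^r\le2\mu_y(Q_z)\int_{Q_z}|x-x'|\,\mu_y(dx).$$
Average over $x'$ under $\mu_y$ conditioned on $Q_z$. Then sum over $z$ and integrate over $y$:
$$\int S(y)\,dy\le CE_l,\qquad E_l=\mathbb E\Big[\frac{|X-X'|}{r_l}\,\mathbf 1\{|X-X'|\le6\sqrt D\,r_l\}\Big].$$
For each pair $X,X'$, the terms indexed by $l>L$ form a truncated geometric series. They all vanish unless $|X-X'|\le r_L$. Thus
$$\sum_{l>L}E_l\le CA_L\le Ca.\tag{14}$$

**Step 3: The vector $U$ is nearly band-limited.** Introduce the rescaled norm
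$$\|\alpha\|_{*,r}^2=r^D\sum_\xi\langle r\xi\rangle^{-2\nu-D}|\hat\alpha(\xi)|^2\ \le\ r^{-2\nu}\|\alpha\|_*^2 .$$
Applying (4) on dyadic shells gives
$$\int\|\mu_y\|_{*,r}^2\,dy\le C\sum_{j\ge0}4^{-j\nu}A(2^{-j}r)\le Ca.$$

Write $U(y)=\mathcal B(\mu_y,\mu_y)$, where, with $\chi_r=\chi(\cdot/r)$,
$$\mathcal B(\alpha,\alpha')=\Big(\int\varphi_z(x)\Big(1,\frac{x-z}r\Big)(\chi_r*\alpha')(x)\,\alpha(dx)\Big)_z .$$
We claim that $|\mathcal B(\alpha,\alpha')|_1\le C\|\alpha\|_{*,r}\|\alpha'\|_{*,r}$ for real signed measures.

The left side equals $\int G\,d\alpha$, where $G=\psi\cdot(\chi_r*\alpha')$. Here $\psi$ is a signed sum of the functions $\varphi_z$ and of the components of $\varphi_z(x)(x-z)/r$. Its derivatives of order $j$ are bounded by $C_jr^{-j}$. For an integer $J\ge\nu+D/2$, Leibniz's rule and the rapid decay of $\hat\chi$ give
$$r^{-D}\sum_\xi\langle r\xi\rangle^{2J}|\hat G(\xi)|^2\le Cr^{D}\sum_\xi\langle r\xi\rangle^{2J}|\hat\chi(r\xi)|^2|\hat\alpha'(\xi)|^2\le C\|\alpha'\|_{*,r}^2 .$$
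The claim follows by Cauchy–Schwarz.

Let $\mu^l$ be the projection of $y\mapsto\mu_y$ onto the frequencies $|m|_\infty\le1/(4h_{l-1})$, and put
$$\tau_l^2=h_{l-1}^{-2t}\int\|\mu_y-\mu_y^l\|_*^2\,dy .$$
Summing a geometric series for each $m$ shows that $\sum_l\tau_l^2\le CR^2$.

The function $W(y)=\mathcal B(\mu_y^l,\mu_y^l)$ is a trigonometric polynomial with frequencies $|m|_\infty\le1/(2h_{l-1})$. We have $U-W=\mathcal B(\mu-\mu^l,\mu)+\mathcal B(\mu^l,\mu-\mu^l)$, and the projection does not increase $\int\|\mu_y\|_{*,r}^2dy$. Therefore
$$\int|U-W|_1\,dy\le C\sqrt a\;r_l^{-\nu}h_{l-1}^t\tau_l\le C_B\,\eta^\nu a^{1/2-\nu/D}\tau_l.\tag{15}$$
The last inequality uses the critical relation $t/d=\nu/D$, and $C_B$ may depend on $B$.

**Step 4: Compare consecutive scales.** Let $\omega(U,h)=\sup_{|v|_\infty\le h}\int|U(y+v)-U(y)|_1\,dy$, and put $H=h_{l-1}$. We use a classical Bernstein-type inequality (see [22] for background), whose short proof we include.

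Choose $\vartheta\in C_c^\infty(-1,1)$ equal to $2\pi iu/(e^{2\pi iu}-1)$ on $[-1/2,1/2]$. On the frequencies of $W$,
$$2\pi im_j=H^{-1}\vartheta(Hm_j)\,(e^{2\pi iHm_j}-1).$$
The multiplier $\vartheta(Hm_j)$ is convolution with a kernel whose $L^1$ norm is bounded uniformly in $H$. So $\int|\partial_jW|_1\,dy\le CH^{-1}\omega(W,H)$, and hence $\omega(W,h_l)\le CB^{-\theta}\omega(W,H)$. It follows that
$$\omega(U,h_l)\le CB^{-\theta}\omega(U,H)+C\int|U-W|_1\,dy .$$
By (12) and $\mathsf N_{r_l}\le B\,\mathsf N_{r_{l-1}}$,
$$\omega(U,H)\le C\big[B\,\Omega_{l-1}+2(A_{l-1}-A_l)\big].$$
Combining these bounds with (13) and (15) gives
$$\Omega_l\le C_1B^{1-\theta}\,\Omega_{l-1}+C(A_{l-1}-A_l)+CE_l+C_B\,\eta^\nu a^{1/2-\nu/D}\tau_l,$$
where $C_1$ does not depend on $B$.

Because $d<D$, we can now fix $B$ so that $C_1B^{1-\theta}\le1/2$. Sum over $L<l\le2L$ and absorb the first term. Using $\Omega_L\le2A_L\le Ca$, (14) and $\sum_l\tau_l\le C\sqrt L$, we obtain
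$$\sum_{l=L+1}^{2L}\Omega_l\le Ca+C\eta^\nu a^{1/2-\nu/D}\sqrt L.\tag{16}$$

**Conclusion.** By (11) and (16), there is a constant $C_2\ge1$ such that
$$\eta La\le C_2a+C\eta^\nu a^{1/2-\nu/D}\sqrt L .$$
For large $L$, we can choose $n\in\{1,\dots,L\}$ with $2C_2\le\eta L<2BC_2$. Then $a^{1/2+\nu/D}\le CL^{1/2-\nu}$, that is,
$$a\le CL^{-D(2\nu-1)/(2\nu+D)}=CL^{-\beta}.$$
This proves (9), and with it Theorem 4.2. ∎
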